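\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{stmaryrd}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\T{\mathbb T}
\newcommand\Ind{\boldsymbol 1}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\cQ{\mathcal Q}
\newcommand\heat{\mathsf H}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm d}
\DeclareMathOperator{\Ai}{Ai}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

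\begin{document}

\title{Free energy and negative moments of the CREM\\ at all temperatures, up to constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous random energy model (CREM) of Bovier and Kurkova is a Gaussian branching random walk of depth $N$ whose variance profile is given by a function $A$. Ho determined the order of the negative moments of its partition function at high temperature. We determine this order at every positive temperature, assuming only that the concave hull of $A$ has a finite slope at $0$. The main step is to show that the expected logarithm of the partition function equals, up to an error bounded in $N$, the value of a variational problem for a single random walk. If the hull also has a positive slope at $1$, a similar formula holds for the maximum. When $A$ is of class $C^3$, has a positive derivative and touches its hull in a non-degenerate way, we solve the variational problem. This gives expansions with explicit terms of orders $N$, $N^{1/3}$ and $\log N$ and a bounded remainder, whether or not $A$ is concave.

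\paragraph{MSC2020 subject classifications:} 60K35; 60G15; 60J80; 60G40.
\end{abstract}

\section{Introduction}

This paper is about the continuous random energy model (CREM) of Bovier and Kurkova \cite{BK}, which has its origin in the work of Derrida and Spohn \cite{DS}. Let $\T_N$ be the rooted binary tree with $N\geq1$ generations. We write $|u|$ for the generation of a vertex $u$, and $v\leq u$ if $v$ lies on the path from the root to $u$. Let $A:[0,1]\to[0,1]$ be non-decreasing with $A(0)=0$ and $A(1)=1$. Each edge between generations $k-1$ and $k$ carries an independent centered Gaussian variable of variance $NA(k/N)-NA((k-1)/N)$, and $X_u$ is the sum of these variables along the path to $u$. The partition function at inverse temperature $\beta>0$ is
\[
Z_{\beta,N}\coloneqq\sum_{|u|=N}e^{\beta X_u}.
\]
Ho \cite{Ho} proved that $\E[Z_{\beta,N}^{-s}]$ is of the same order as $\E[Z_{\beta,N}]^{-s}$ at high temperature. At low temperature the expectation is far larger than the typical value of $Z_{\beta,N}$. To find the order of the negative moments there, one has to locate $\log Z_{\beta,N}$ up to a bounded error. This is what we do here.

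\subsection{Main results}

Let $\hat A$ be the concave hull of $A$. We write $\hat A'(0)$ and $\hat A'(1)$ for its one-sided derivatives at the endpoints. The first result needs only the following condition.

\begin{assumption}\label{ass:slope}
We have $\hat A'(0)=\sup_{x>0}A(x)/x<\infty$.
\end{assumption}

The leading order is known from \cite{BK}: $N^{-1}\E[\log Z_{\beta,N}]$ converges to
\begin{equation}\label{eq:BK}
F_\beta\coloneqq\int_0^1\inf_{0<\theta\leq1}\Big(\frac{\log2}{\theta}+\frac{\theta\beta^2\hat A'(x)}2\Big)\dd x ,
\end{equation}
and the high temperature regime is $\beta<\beta_c\coloneqq(2\log2/\hat A'(0))^{1/2}$.

Let $P$ be the law of the Gaussian random walk $(X_k)_{k\in\llbracket0,N\rrbracket}$ seen along one fixed branch of the tree. For a probability measure $Q\ll P$, let $M_k^Q$ be the density of $Q$ with respect to $P$ on $\sigma(X_0,\dots,X_k)$. For $K\geq1$, let
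\[
\cQ_K\coloneqq\big\{Q\ll P: M^Q_k\leq K2^k\text{ a.s.\ for all }k\in\llbracket0,N\rrbracket\big\}.
\]
If a leaf is selected by any rule, then the law of its path belongs to $\cQ_1$, by a union bound over generation $k$. Define
\begin{equation}\label{eq:var}
\cF_{\beta,N}\coloneqq\sup_{Q\in\cQ_1}\Psi(Q),\qquad\text{where}\quad
\Psi(Q)\coloneqq E_Q\big[\beta X_N+N\log2-\log M^Q_N\big].
\end{equation}
This is a concave maximization problem for one particle, with linear constraints. Our first theorem says that these first moment constraints account for the free energy up to a constant.

\begin{theorem}\label{thm:main}
For every $\Sigma>0$ there are $C,c>0$, depending only on $\Sigma$, with the following property. If $A$ satisfies Assumption~\ref{ass:slope} and $0<\beta^2\hat A'(0)\leq\Sigma$, then for all $N\geq1$, $z\geq0$ and $s>0$,
\begin{enumerate}[label=(\roman*)]
\item $\cF_{\beta,N}-C\leq\E[\log Z_{\beta,N}]\leq\cF_{\beta,N}$,
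\item $\PP(\log Z_{\beta,N}\geq\cF_{\beta,N}+z)\leq Ce^{-cz}$ and $\PP(\log Z_{\beta,N}\leq\cF_{\beta,N}-z)\leq Ce^{-cz^2}$,
\item $e^{-s\cF_{\beta,N}}\leq\E[Z_{\beta,N}^{-s}]\leq Ce^{Cs^2}e^{-s\cF_{\beta,N}}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Ho}
The function $A$ may be discontinuous and may depend on $N$. For fixed $A$ and $\beta<\beta_c$ we have $\cF_{\beta,N}=\log\E[Z_{\beta,N}]+O(1)$, as shown in Section~\ref{sec:proofs}. So (iii) contains the theorem of \cite{Ho}, without its differentiability and H\"older conditions.
\end{remark}

At zero temperature, \eqref{eq:var} is replaced by the linear program $\cM_N\coloneqq\sup_{Q\in\cQ_1}E_Q[X_N]$.

\begin{theorem}\label{thm:max}
Suppose that $0<\hat A'(1)\leq\hat A'(0)<\infty$. There is a constant $C$, depending only on an upper bound for $\hat A'(0)/\hat A'(1)$, such that for all $N\geq1$,
\[
\cM_N-C\leq\E\Big[\max_{|u|=N}X_u\Big]\leq\cM_N .
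\]
\end{theorem}

We can evaluate both variational problems when $A$ is regular.

\begin{assumption}\label{ass:smooth}
The function $A$ is of class $C^3$ on $[0,1]$ and $A'>0$. The contact set $\{A=\hat A\}$ has finitely many connected components, and each of them is one of the following.
\begin{enumerate}[label=(\roman*)]
\item A closed interval of positive length on which $A''<0$. We call it an \emph{arc}.
\item The point $0$, with $A'(0)<\hat A'(0)$, or the point $1$, with $A'(1)>\hat A'(1)$.
\end{enumerate}
\end{assumption}

The closure of a component of $\{A<\hat A\}$ is called a \emph{gap}. For a contact point $x$, set $\nu(x)=1/3$ if $x$ belongs to an arc, and $\nu(x)=0$ otherwise. The function $\beta_c(x)\coloneqq(2\log2/\hat A'(x))^{1/2}$ is continuous, increasing on the arcs and constant on each gap. Let
\[
x_\beta\coloneqq\min\big(\{x\in[0,1]:\beta_c(x)\geq\beta\}\cup\{1\}\big),
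\]
which is a contact point. With $-\alpha_1\approx-2.338$ the largest zero of the Airy function $\Ai$, define
\begin{align*}
G_\beta&\coloneqq\frac{\alpha_1\beta}{2(2\log2)^{1/6}}\int_0^{x_\beta}\frac{|\hat A''(x)|^{2/3}}{\hat A'(x)^{1/6}}\dd x,\\
\gamma_\beta&\coloneqq\sum_{\text{gaps }[x,x']\subseteq[0,x_\beta]}\frac{\beta}{\beta_c(x)}\Big(\frac12+\nu(x)-2\nu(x')\Big)
+\begin{cases}\nu(x_\beta),&\beta\leq\beta_c(1),\\ 3\nu(1)\beta/\beta_c(1),&\beta>\beta_c(1).\end{cases}
\end{align*}

\begin{theorem}\label{thm:explicit}
Fix $A$ satisfying Assumption~\ref{ass:smooth} and $\beta\geq\beta_c$. As $N\to\infty$,
\begin{equation}\label{eq:explicit}
\E[\log Z_{\beta,N}]=F_\beta N-G_\beta N^{1/3}-\gamma_\beta\log N+O(1).
\end{equation}
For each fixed $s>0$, the same expansion holds for $-s^{-1}\log\E[Z_{\beta,N}^{-s}]$. For $\beta>\beta_c(1)$, it also holds for $\beta\,\E[\max_{|u|=N}X_u]$.
\end{theorem}

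\begin{remark}
If $A''<0$ on $[0,1]$, then $\gamma_\beta=1/3$ in the whole range $\beta_c\leq\beta\leq\beta_c(1)$, whatever $A$ is. In the sum over gaps, the bracket equals $1/6$ for a gap between two arcs, $5/6$ for a gap from an arc to $1$, and $1/2$ for the gap $[0,1]$. It equals $-1/6$ for a gap from $0$ to an arc, so such a gap gives a \emph{positive} logarithmic correction.
\end{remark}

We do not prove convergence in law, and we do not treat the maximum when $\hat A'(1)=0$.

\subsection{Related models}

For the homogeneous model, the logarithmic correction to the maximum goes back to Bramson \cite{Bramson} for branching Brownian motion, and to \cite{ABR,HuShi} for branching random walks. The polynomial corrections to the partition function at and below the critical temperature were found in \cite{HuShi,AS}.

For time-inhomogeneous models, Fang \cite{Fang} proved tightness of the maximum around its median under uniform tail conditions, without locating the median. The location has been found up to $O(1)$ one family at a time. This was done for piecewise constant variances in \cite{FZ1,Ouimet}, for weak correlations in \cite{BH}, and for profiles close to the homogeneous one in \cite{KS,BH2}. For smooth and strictly decreasing variances, the order $N^{1/3}$ was discovered by Fang and Zeitouni \cite{FZ2}, and its Airy coefficient was computed in \cite{NRR,MZ}. Maillard and Zeitouni \cite{MZ} reached a bounded error in that case. For regular profiles that need not be monotone, Mallein \cite{Mallein} obtained the maximum up to $o(N^{1/3})$. When $[0,1]$ is a single arc or a single gap, the statement on the maximum in Theorem~\ref{thm:explicit} is the discrete counterpart of the centerings in \cite{MZ} and \cite{BH}. To our knowledge, the general formulas of Theorems~\ref{thm:main} and \ref{thm:max} are new, and so are the logarithmic terms when arcs and gaps coexist and the expansion \eqref{eq:explicit} for $\beta_c<\beta\leq\beta_c(1)$.

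A different general description of rare paths in a tree is given by the capacity estimates of Lyons \cite{Lyons} and of Pemantle and Peres \cite{PP}, which involve pairs of paths. Our recursion \eqref{eq:rec} is a discrete, inhomogeneous version of the Fisher--KPP type free boundary problem studied in \cite{BBD,BBP}.

Negative moments were studied for cascades in \cite{Molchan,Liu} and for Gaussian multiplicative chaos in \cite{GHSS}. The high temperature CREM is also considered in \cite{Wu}. The idea of deducing a Gaussian left tail from Ehrhard's inequality, which we use in Lemma~\ref{lem:Ehrhard}, is taken from Paouris and Valettas \cite{PV}. See \cite{Chen} for a related convexity and \cite{LiuXie} for its use on polymers.

\subsection{Proof strategy}

As in \cite{Ho}, we estimate two moments of a truncated partition function. In the works above, the truncating barrier is an explicit curve, and the second moment is bounded through ballot estimates for that curve. Neither is available for an arbitrary $A$.

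We let the barrier be chosen by an optimal stopping problem, which is the best possible first moment bound. The second moment is then controlled by the time that a conditioned random walk spends near this barrier. We know almost nothing about the shape of the barrier. We do know that lowering it by one unit changes the survival probability by a bounded factor. The key estimate, Proposition~\ref{prop:time}, shows that for \emph{every} barrier this alone bounds the expected time spent within distance $y\geq1$ of it by a multiple of $y^3$.

\paragraph{Outline.} Section~\ref{sec:barrier} constructs the barrier, and Section~\ref{sec:time} proves the key estimate. The moments are computed in Section~\ref{sec:moments}. Theorems~\ref{thm:main} and \ref{thm:max} follow in Section~\ref{sec:proofs}. Section~\ref{sec:explicit} solves the stopping problem under Assumption~\ref{ass:smooth}.

\section{Choice of the barrier via optimal stopping}\label{sec:barrier}

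In this section we define a centering $m$, prove the upper bounds, and choose the truncation. Fix $\eps\in(0,1]$ with $\eps^2\beta^2\hat A'(0)\leq\log2$, and put $\delta=\eps/4$. In Sections~\ref{sec:barrier}, \ref{sec:moments} and \ref{sec:proofs}, the constants $C,c>0$ depend only on $\eps$. Let
\[
t_k\coloneqq\beta^2NA(k/N),\qquad T\coloneqq t_N=\beta^2N,\qquad\text{so that}\quad e^{\eps^2t_k}\leq2^k.
\]
Under $P_x$, let $B$ be a Brownian motion started at $x$, with filtration $(\cG_t)$, and let $S_k=B_{t_k}$. Thus $(S_k)$ has the law of $(x+\beta X_k)$. Write $\heat_vf(x)=E_x[f(B_v)]$ for $v\geq0$, and define
\begin{equation}\label{eq:rec}
w_N(x)\coloneqq\min(1,e^x),\qquad w_{k-1}\coloneqq\min\big(1,\,2\heat_{t_k-t_{k-1}}w_k\big).
\end{equation}
By backward induction,
\begin{equation}\label{eq:stop}
w_0(x)=\min_\tau E_x\big[2^\tau\Ind_{\tau\leq N}+2^Ne^{S_N}\Ind_{\tau=\infty}\big],
\end{equation}
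where $\tau$ runs over the stopping times of $(\cG_{t_k})$ with values in $\llbracket0,N\rrbracket\cup\{\infty\}$. The minimum is attained at $\tau_*\coloneqq\inf\{k:w_k(S_k)=1\}$.

\begin{proposition}\label{prop:barrier}
There is a unique $m\in\R$ with $w_0(-m)=1/2$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $z\geq0$, we have $\PP(\log Z_{\beta,N}\geq m+z)\leq w_0(-m-z)\leq e^{-\eps z}$.
\item For $K\geq1$ and $Q\in\cQ_K$, we have $\Psi(Q)\leq m+(1+\log K)/\eps$.
\item There are real numbers $b_0,\dots,b_N$, with $b_N=0$, such that the right derivative of $\log w_k$ is larger than $\delta$ on $(-\infty,b_k)$ and at most $\delta$ on $[b_k,\infty)$. The functions
\[
p_k(x)\coloneqq E\big[2^{N-k}e^{S_N}\Ind\{S_j<b_j\text{ for all }j\in\llbracket k,N\rrbracket\}\,\big|\,S_k=x\big]
\]
satisfy $p_k(x)\leq w_k(x)\leq e^{-\delta(b_k-x)}$ for $x\leq b_k$, and $p_0(-m)\geq\delta/2$.
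\end{enumerate}
\end{proposition}

\subsection{Two lemmas on the value function}

\begin{lemma}\label{lem:basic}
Each $\log w_k$ is finite, non-decreasing, concave and $1$-Lipschitz, and $w_k(x)\to1$ as $x\to\infty$. For $\lambda\in[0,1]$ and $k\leq j\leq N$,
\begin{equation}\label{eq:basic}
\tfrac12\min\big(1,2^{j-k}w_j(x)\big)\leq w_k(x)\leq2^{N-k}e^{\lambda x+\lambda^2(T-t_k)/2}.
\end{equation}
\end{lemma}
\begin{proof}
The listed properties hold for $w_N$ and are preserved by \eqref{eq:rec}. For concavity we use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. The upper bound follows from $w_N(x)\leq e^{\lambda x}$. By Jensen's inequality and induction, $w_k\geq\heat_{t_j-t_k}\min(1,2^{j-k}w_j)$. This gives the lower bound, because $\heat_vf\geq f/2$ when $f\geq0$ is non-decreasing.
\end{proof}

We write $w_k'$ for the right derivative of $w_k$.

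\begin{lemma}[Steepness]\label{lem:steep}
We have $w_0'\geq\eps w_0(1-w_0)$.
\end{lemma}
\begin{proof}
Fix $x$ with $w_0(x)<1$. Differentiating \eqref{eq:rec} gives $w_{k-1}'=2\heat_{t_k-t_{k-1}}w_k'$ on $\{w_{k-1}<1\}$. Hence
\begin{equation}\label{eq:mart}
M_k\coloneqq\frac{2^{k\wedge\tau_*}w_{k\wedge\tau_*}(S_{k\wedge\tau_*})}{w_0(x)}
\qquad\text{and}\qquad
M_k'\coloneqq\frac{2^{k\wedge\tau_*}w'_{k\wedge\tau_*}(S_{k\wedge\tau_*})}{w_0(x)}
\end{equation}
are bounded $P_x$-martingales. Put $M(t)=E_x[M_N|\cG_t]$ and $M'(t)=E_x[M'_N|\cG_t]$. Let $t\in[t_{k-1},t_k]$. On $\{\tau_*\geq k\}$ we have $M(t)=2^k\heat_{t_k-t}w_k(B_t)/w_0(x)$, and the same formula with $w_k'$ gives $M'(t)$. On $\{\tau_*<k\}$, $M$ is constant on this interval and $M'$ vanishes. By It\^o's formula, $\mathrm dM=M'\dd B$.

Let $Q$ have density $M_N$ with respect to $P_x$. Then $\eta\coloneqq M'/M$ is a $Q$-martingale with values in $[0,1]$. Moreover, $Y(t)\coloneqq M(t)\exp(-\int_0^t\eta^2)$ is a positive $Q$-martingale started at $1$, since $MY=\exp(2\int\eta\dd B-2\int\eta^2)$ is a $P_x$-martingale.

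Suppose that $\sup_t\eta(t)<\eps$. Then $\tau_*\leq N$, because $\tau_*=\infty$ forces $\eta(T)=1$. Therefore
\[
Y(t_{\tau_*})\geq2^{\tau_*}e^{-\eps^2t_{\tau_*}}/w_0(x)\geq1/w_0(x).
\]
Doob's inequality now gives
\[
1\leq Q(\sup\eta\geq\eps)+Q\big(\sup Y\geq1/w_0(x)\big)\leq\frac{w_0'(x)}{\eps w_0(x)}+w_0(x).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
By the two lemmas, $w_0$ increases continuously from $0$ to $1$, and $\log(w_0/(1-w_0))$ has slope at least $\eps$ where it is finite. So $m$ is well defined and $w_0(-m-z)\leq e^{-\eps z}$.

(i) Let $Z^{(k)}$ be the partition function of a subtree rooted in generation $k$. The function $\min(1,\cdot)$ is subadditive on $[0,\infty)$, so backward induction gives $\E[\min(1,e^xZ^{(k)})]\leq w_k(x)$. Take $k=0$ and $x=-m-z$.

(ii) Let $Y=\beta X_N+N\log2-\log M_N^Q$. For $x\in\R$, evaluate $\tau_*$ on the path $S_k=x+\beta X_k$. By the definition of $\cQ_K$ and \eqref{eq:stop},
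\[
Q(Y>-x)\leq Q(\tau_*\leq N)+E_Q[e^{Y+x}\Ind_{\tau_*=\infty}]\leq Kw_0(x).
\]
Thus $\Psi(Q)=E_Q[Y]\leq m+\int_0^\infty\min(1,Ke^{-\eps z})\dd z$, which is the claim.

(iii) By Lemma~\ref{lem:basic}, $w_k'/w_k$ is non-increasing and right-continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. This defines $b_k$. The bound on $w_k$ follows from $w_k(b_k)\leq1$. In particular $w_k<1$ on $(-\infty,b_k)$, and $p_k\leq w_k$ follows from \eqref{eq:rec} by induction. Let $\sigma=\inf\{k:S_k\geq b_k\}$, so that $\sigma\leq\tau_*$. Optional stopping of the two martingales in \eqref{eq:mart} at $\sigma\wedge N$ gives
\[
w_0'(-m)=p_0(-m)+E_{-m}[2^\sigma w'_\sigma(S_\sigma)\Ind_{\sigma\leq N}]\leq p_0(-m)+\delta w_0(-m).
\]
The left side is at least $\eps/4=\delta$ by Lemma~\ref{lem:steep}, and $w_0(-m)=1/2$.
\end{proof}

\section{Time spent near an arbitrary barrier}\label{sec:time}

This section contains the estimate that replaces the ballot theorems. Let $B$ be a Brownian motion started at $0$, and fix $0<s_1<\dots<s_n$. For $a\in\R^n$, let
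\[
g(a)\coloneqq P_0(B_{s_i}<a_i\text{ for all }i),\qquad\pi\coloneqq\sum_{i=1}^n\partial_i\log g(a).
\]
The function $g$ is smooth and positive, and its partial derivatives are non-negative. Let $Q$ be the law of $B$ conditioned on the event defining $g(a)$. For an interval $I$, put $D_I=\min\{a_i-B_{s_i}:s_i\in I\}$, with $\min\emptyset=\infty$.

\begin{proposition}\label{prop:time}
There is a universal constant $C$ such that for every integer $q\geq1$,
\[
\sum_{j\geq0}Q\big(D_{[j,j+1)}\leq q\big)\leq C(1+\pi)q^3 .
\]
\end{proposition}
\begin{proof}
We treat all scales at once. For an integer $r\geq1$, let $I_j^r=[jr^2,(j+1)r^2)$, and define
\[
K\coloneqq\sup_{r\geq1}\frac1r\sum_{j\geq0}Q(D_{I^r_j}\leq r)\leq n .
\]
Each interval of scale $qr$ is the union of $q^2$ intervals of scale $r$. Hence
\begin{equation}\label{eq:scales}
\sum_{j\geq0}Q(D_{I_j^r}\leq qr)\leq Kq^3r .
\end{equation}
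It suffices to show that $K\leq C(1+\pi)$.

Fix $r$. Let $J$ be the set of $j\geq1$ for which $I_j^r$ contains some $s_i$. For $j\in J$, let $h_j$ be the continuous function that equals $r/\sqrt2$ on $I_j^r$, is affine on $I_{j-1}^r$ and on $I_{j+1}^r$, and vanishes elsewhere. Then $\int(h_j')^2=1$. So $\zeta_j=\int h_j'\dd B$ is standard Gaussian under $P_0$ and independent of $B^j\coloneqq B-\zeta_jh_j$. Put
\[
z_j\coloneqq\min_{i:\,h_j(s_i)>0}\frac{a_i-B^j_{s_i}}{h_j(s_i)}.
\]
Under $Q$ and given $B^j$, the variable $\zeta_j$ is a standard Gaussian conditioned to be less than $z_j$. Since $z_j-\zeta_j=\min_i(a_i-B_{s_i})/h_j(s_i)$, we have
\begin{equation}\label{eq:implications}
D_{I_j^r}\leq r\ \Longrightarrow\ z_j-\zeta_j\leq\sqrt2,
\qquad\qquad
z_j-\zeta_j\leq q\ \Longrightarrow\ \min_{|j'-j|\leq1}D_{I^r_{j'}}\leq qr .
\end{equation}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Replacing each $a_i$ by $a_i+uh_j(s_i)$ replaces $z_j$ by $z_j+u$. Differentiating $\log g$ at $u=0$ and using $\sum_jh_j\leq3r$, we get
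\begin{equation}\label{eq:contact}
\sum_{j\in J}E_Q\Big[\frac{\varphi(z_j)}{\Phi(z_j)}\Big]=\sum_{j\in J}\sum_ih_j(s_i)\,\partial_i\log g(a)\leq3r\pi .
\end{equation}

Fix an integer $q_0\geq3$. We bound $Q(z_j-\zeta_j\leq\sqrt2\,|\,B^j)$ in two cases.

\smallskip\noindent\textbf{Case 1: $z_j\leq q_0$.} As $\varphi(z-u)\leq\varphi(z)e^{zu}$, the conditional probability is at most $\sqrt2e^{\sqrt2q_0}\varphi(z_j)/\Phi(z_j)$. These terms are summed by \eqref{eq:contact}.

\smallskip\noindent\textbf{Case 2: $z_j\in(q-1,q]$ for an integer $q>q_0$.} The conditional probability is at most $2\Phi(3-q)\leq e^{-(q-3)^2/2}$. On the other hand, $\zeta_j\geq0$ has conditional probability at least $1/3$, and it implies $z_j-\zeta_j\leq q$. By \eqref{eq:implications} and \eqref{eq:scales},
\[
\sum_{j\in J}Q\big(z_j\in(q-1,q]\big)\leq3\sum_{j\in J}Q(z_j-\zeta_j\leq q)\leq9Kq^3r .
\]

We add the two cases, use the first implication in \eqref{eq:implications}, and bound the term $j=0$ by $1$. Dividing by $r$ and taking the supremum yields
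\[
K\leq1+3\sqrt2e^{\sqrt2q_0}\pi+9K\sum_{q>q_0}q^3e^{-(q-3)^2/2}.
\]
For a large universal $q_0$, the last term is at most $K/2$. Since $K$ is finite, the claim follows.
\end{proof}

\section{Moment estimates of the truncated partition function}\label{sec:moments}

We now truncate at the barrier of Proposition~\ref{prop:barrier}. Let $x_0=-m-1$ and
\[
Z^{\leq}\coloneqq\sum_{|u|=N}e^{x_0+\beta X_u}\,\Ind\{x_0+\beta X_v<b_{|v|}\text{ for all }v\leq u\}.
\]

\begin{proposition}\label{prop:moments}
We have $\E[Z^\leq]\geq c$ and $\E[(Z^\leq)^2]\leq C$.
\end{proposition}

Lowering the starting point makes the constraints easier to satisfy, so
\begin{equation}\label{eq:first}
\delta/(2e)\leq e^{-1}p_0(-m)\leq p_0(x_0)\leq1/2 .
\end{equation}
Let $Q_*$ be the probability measure with density $2^Ne^{S_N}\Ind\{S_k<b_k\text{ for all }k\}/p_0(x_0)$ with respect to $P_{x_0}$. It is the law of a Brownian motion with drift $1$, conditioned on $S_k<b_k$ for all $k$.

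\begin{lemma}\label{lem:sum}
We have $\sum_{k=0}^NE_{Q_*}[w_k(S_k)]\leq C$.
\end{lemma}
\begin{proof}
Group the generations into blocks according to the integer part of $t_k$. Let $k$ be the first generation of a block and $j\geq k$ any generation of that block. Put $D_k=b_k-S_k>0$ and $x=S_k-1/\delta$. Then $w_k(x)\leq e^{-1-\delta D_k}<1/2$, so \eqref{eq:basic} gives $w_j(x)\leq2^{1+k-j}e^{-\delta D_k}$. As $\log w_j$ is non-decreasing and $1$-Lipschitz,
\[
w_j(S_j)\leq2^{1+k-j}e^{1/\delta}e^{(S_j-S_k)_+}e^{-\delta D_k}.
\]
Under $Q_*$ and given $S_0,\dots,S_k$, the later increments are independent Gaussians conditioned on a decreasing event. Increasing functions of independent variables are positively correlated (Harris' inequality), so this conditioning lowers the mean of $e^{(S_j-S_k)_+}$. Since $t_j-t_k\leq1$, that mean is at most $1+e^{3/2}$. The whole block therefore contributes at most $CE_{Q_*}[e^{-\delta D_k}]$. In particular, the first block contributes at most $C$.

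For the other blocks we apply Proposition~\ref{prop:time} to $B_t-x_0-t$. The $s_i$ are the distinct positive values of $t_k$, and $a_i=\min\{b_k:t_k=s_i\}-x_0-s_i$. Since $p_0(-m)>0$, the constraints at time $0$ hold for every starting point $x\leq-m$. For such $x$,
\[
p_0(x)=2^Ne^{x+T/2}g\big(a-(x-x_0)\mathbf e\big),\qquad\mathbf e=(1,\dots,1).
\]
The function $g$ is log-concave by Pr\'ekopa's theorem. Together with \eqref{eq:first}, this gives
\[
\pi\leq\log\frac{g(a)}{g(a-\mathbf e)}=1+\log\frac{p_0(x_0)}{p_0(-m)}\leq1+\log\frac1\delta .
\]
So the other blocks contribute at most $C\sum_{q\geq1}e^{-\delta(q-1)}q^3\leq C$ in total.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
By linearity $\E[Z^\leq]=p_0(x_0)$, so the first bound is \eqref{eq:first}. Fix a leaf $u$ and condition on its path $(S_k)$, which we may assume to satisfy the constraints. For $k<N$, the leaves whose last common ancestor with $u$ is in generation $k$ contribute $p_k(S_k)/2$ to the conditional mean of $Z^\leq$. The leaf $u$ contributes $e^{S_N}=p_N(S_N)$. Hence
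\[
\E[(Z^\leq)^2]\leq p_0(x_0)\sum_{k=0}^NE_{Q_*}[p_k(S_k)],
\]
and we conclude by $p_k\leq w_k$ and Lemma~\ref{lem:sum}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:max}}\label{sec:proofs}

The following lemma takes the place of the bootstrap argument of \cite{Ho}.

\begin{lemma}\label{lem:Ehrhard}
Let $Y$ be a convex function of a Gaussian vector. Suppose that $\PP(Y\geq z)\leq e^{-\eps z}$ for $z\geq0$, and that $\PP(Y>-C_0)\geq c_0$ for some $C_0>0$ and $c_0\in(0,1)$. Then $\PP(Y\leq-z)\leq C'e^{-c'z^2}$ for $z\geq0$, where $C',c'>0$ depend only on $\eps$, $C_0$ and $c_0$.
\end{lemma}
\begin{proof}
By Ehrhard's inequality \cite{Ehrhard}, the function $\psi(t)=\Phi^{-1}(\PP(Y\leq t))$ is concave. Let $a=\Phi^{-1}(1-c_0)$. Then $\psi(-C_0)\leq a$, and $\psi(C_1)\geq a+1$ for some $C_1=C_1(\eps,c_0)>0$. By concavity, $\psi(-z)\leq a-(z-C_0)/(C_0+C_1)$ for $z\geq C_0$.
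\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=\min(1,\sqrt{\log2/\Sigma})$. We have $Z^\leq\leq e^{-m-1}Z_{\beta,N}$. By Proposition~\ref{prop:moments} and the Paley--Zygmund inequality, $\PP(\log Z_{\beta,N}>m-C)\geq c$. By Proposition~\ref{prop:barrier}(i) and Lemma~\ref{lem:Ehrhard}, the tail bounds in (ii) hold with $m$ in place of $\cF_{\beta,N}$. In particular,
\begin{equation}\label{eq:mean}
\big|\E[\log Z_{\beta,N}]-m\big|\leq C .
\end{equation}

Let $\mu(u)=e^{\beta X_u}/Z_{\beta,N}$ be the Gibbs measure, and let $Q\in\cQ_1$ be the law of the path of a leaf sampled from $\mu$. For a fixed leaf $u$, symmetry shows that $M_N^Q$ is the conditional expectation of $2^N\mu(u)$ given the path of $u$. By Jensen's inequality,
\[
E_Q[\log M^Q_N]\leq\E\big[2^N\mu(u)\log(2^N\mu(u))\big]=N\log2+E_Q[\beta X_N]-\E[\log Z_{\beta,N}].
\]
Thus $\E[\log Z_{\beta,N}]\leq\cF_{\beta,N}$. Also $\cF_{\beta,N}\leq m+1/\eps$ by Proposition~\ref{prop:barrier}(ii). With \eqref{eq:mean}, this proves (i) and (ii). In (iii), the lower bound follows from (i) and Jensen's inequality, and the upper bound follows by integrating the left tail in (ii).
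\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:Ho}]
Let $\beta<\beta_c$ and $d=(\beta_c^2/\beta^2-1)/2>0$, so that $k\log2\geq(1/2+d)t_k$. Tilt $P$ by $e^{\beta X_N-T/2}$, and let $Q$ be the tilted law conditioned on $\beta X_k-t_k/2\leq k\log2+1$ for all $k$. This event has tilted probability $q\geq P_0(B_t\leq1+dt\text{ for all }t)=1-e^{-2d}$. We have $Q\in\cQ_{e/q}$ and $\Psi(Q)=\log\E[Z_{\beta,N}]+\log q$. By Proposition~\ref{prop:barrier}(ii), $m\geq\log\E[Z_{\beta,N}]-O(1)$. The reverse bound follows from \eqref{eq:mean} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Suppose that $\hat A'(0)/\hat A'(1)\leq\Sigma$, so that $\Sigma\geq1$. Choose $\beta^2=200\log2/\hat A'(1)$ and $\eps^2=1/(200\Sigma)$. Then $\beta\geq1$ and $\delta\leq1/50$. We first show that $Q_*(S_N\geq-16)\geq1/2$.

Since $1-A(x)\geq\hat A'(1)(1-x)$, we have $(N-k)\log2\leq(T-t_k)/200$. So \eqref{eq:basic} with $\lambda=1/10$ gives
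\begin{equation}\label{eq:wmax}
\log w_k(x)\leq(T-t_k)/100+x/10 .
\end{equation}
Taking $k=0$ and $x=-m$, we find $x_0\geq-T/10-8$. By \eqref{eq:basic}, $w_k(0)\geq1/2$. So if $b_k<0$, then $w_k(b_k)\geq e^{\delta b_k}/2$, and \eqref{eq:wmax} yields
\begin{equation}\label{eq:line}
b_k\geq-9-(T-t_k)/8 .
\end{equation}
This is also true if $b_k\geq0$.

Let $K(x,z)$ be the density of $S_N$ at $z$ under $P_x$, on the event that $S_k<b_k$ for all $k$. This kernel is a composition of Gaussian kernels and of multiplications by indicators. It is therefore totally positive of order two \cite{Karlin}, which means that
\[
K(x_0,z)K(x',z')\leq K(x_0,z')K(x',z)\qquad\text{for }x'<x_0\text{ and }z<z'.
\]
Let $\rho(z)=2^Ne^zK(x_0,z)/p_0(x_0)$ be the density of $S_N$ under $Q_*$. Choose $z'\in[-11,-10]$ with $\rho(z')\leq1$, and put $x'=z'-T/2<x_0$. The Brownian bridge from $x'$ to $z'$ starts at distance at least $3T/8$ below the line in \eqref{eq:line} and ends at distance at least $1$ below it. So it crosses this line with probability at most $e^{-3/4}<1/2$. Comparing with the free Gaussian kernel gives $K(x',z)/K(x',z')\leq2e^{(z'-z)/2}$. Hence $\rho(z)\leq2e^{(z+11)/2}$ for $z<z'$, and $Q_*(S_N<-16)\leq4e^{-5/2}<1/2$.

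Now keep in $Z^\leq$ only the leaves with $x_0+\beta X_u\geq-16$. This loses at most half of the first moment and does not increase the second. By Proposition~\ref{prop:moments}, such a leaf exists with probability at least $c$. Since $\beta\max_{|u|=N}X_u\leq\log Z_{\beta,N}$, Lemma~\ref{lem:Ehrhard} applies to $\beta\max_{|u|=N}X_u-m$ and gives
\begin{equation}\label{eq:maxmean}
\Big|\beta\,\E\Big[\max_{|u|=N}X_u\Big]-m\Big|\leq C .
\end{equation}
The law of the path of a maximizer is in $\cQ_1$, so $\E[\max_{|u|=N}X_u]\leq\cM_N$. Finally, $M^Q_N\leq2^N$ on $\cQ_1$ implies $\beta\cM_N\leq\cF_{\beta,N}\leq m+C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

It remains to compute $m$. From now on $A$ and $\beta\geq\beta_c$ are fixed, constants may depend on both, and $N$ is large. We write $f\asymp g$ if $cg\leq f\leq Cg$. For $t=TA(x)$, set
\[
\Lambda(t)\coloneqq Nx\log2,\qquad\theta(t)\coloneqq\beta_c(x)/\beta .
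\]
We use the continuous time version of \eqref{eq:stop},
\[
V(s,x)\coloneqq\inf_{\tau\geq s}E\big[e^{\Lambda(\tau)-\Lambda(s)}\Ind_{\tau\leq T}+e^{\Lambda(T)-\Lambda(s)+B_T}\Ind_{\tau>T}\,\big|\,B_s=x\big].
\]
The function $V$ is non-decreasing in $x$ and at most $1$, and $V(T,x)=\min(1,e^x)$. Rounding $\tau$ up to the next $t_k$ shows that $V(0,\cdot)\leq w_0\leq2V(0,\cdot)$. For $s\leq t$, the dynamic programming principle reads
\begin{equation}\label{eq:DPP}
V(s,x)=\inf_{\tau\geq s}E\big[e^{\Lambda(\tau)-\Lambda(s)}\Ind_{\tau\leq t}+e^{\Lambda(t)-\Lambda(s)}V(t,B_t)\Ind_{\tau>t}\,\big|\,B_s=x\big].
\end{equation}
Each choice of $\tau$ gives an upper bound. For lower bounds, start from $B_s=x$, let $\mathcal E$ be an event for the path on $[s,t]$, and put $\mathfrak p_r=e^{\Lambda(t)-\Lambda(r)}E[V(t,B_t)\Ind_{\mathcal E}|\cG_r]$. By optional stopping in \eqref{eq:DPP}, for $K\geq1$,
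\begin{equation}\label{eq:lower}
\mathfrak p_r\leq K\text{ for all }r\in[s,t]\quad\Longrightarrow\quad V(s,x)\geq\mathfrak p_s/K .
\end{equation}

Let $\ell\in\{1,N^{1/3}\}$. We call $b$ a \emph{front of width $\ell$ at time $t$} if its \emph{profile} $f(y)=e^{\theta(t)y}V(t,b-y)$ satisfies
\[
f\leq C\ell\text{ on }\R,\qquad\text{and, for each fixed }R\geq1,\quad f(y)\geq c_R(1+y)\text{ on }[0,R\ell].
\]
Note that $f\leq1$ on $(-\infty,0]$. By monotonicity of $V$, it suffices to check the lower bound for $y$ between some constant and $R\ell$. While checking it, we let all constants depend on $R$. The next three lemmas move a front backward in time.

\subsection{Three lemmas on the propagation of fronts}

On the image of an arc under $x\mapsto TA(x)$, we have $\dot\Lambda=\theta^2/2$, $\dot\theta\asymp N^{-1}$ and $\ddot\theta=O(N^{-2})$, where dots denote time derivatives. There we put $\omega=(2\dot\theta)^{1/3}$ and $\lambda=\alpha_1\omega^2/2$. The use of the Airy function in the next proof follows \cite{NRR,MZ}.

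\begin{lemma}[Arcs]\label{lem:arc}
Let $[s_1,s_2]$ lie in the image of an arc, with $s_2-s_1\asymp N$. Let $\ell=N^{1/3}$ and $\dot b=\theta-\lambda/\theta$. If $b(s_2)$ is a front of width $\ell$ at time $s_2$, then $b(s_1)$ is a front of width $\ell$ at time $s_1$, and its profile is at most $C(1+y_+e^{-y/\ell})$.
\end{lemma}
\begin{proof}
Put $y=b(t)-x$. For $U(t,x)=e^{-\theta(t)y}F(t,y)$, a direct computation gives
\[
\big(\partial_t+\tfrac12\partial_x^2+\dot\Lambda\big)U=e^{-\theta y}\cL F,\qquad
\cL F\coloneqq\partial_tF+\tfrac12\partial_y^2F-\tfrac\lambda\theta\partial_yF+(\lambda-\dot\theta y)F .
\]
We work on $y\geq0$. Let $\phi=\ell\Ai(\omega y-\alpha_1)$. By Airy's equation, $\cL\phi=\partial_t\phi-(\lambda/\theta)\partial_y\phi$. Since $\omega\asymp1/\ell$ and $\dot\omega/\omega=O(1/N)$, we have $|\cL\phi|\leq K\ell^{-2}$ for a constant $K\geq1$.

Let $z=y/\ell$ and $\chi=2-e^{-Jz}\in[1,2]$. For constants $C_0,c_0>0$ that do not depend on $J$,
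\[
\ell^2\cL\chi\leq-\tfrac12J^2e^{-Jz}+(C_0-c_0z)\chi .
\]
If $J$ is a large constant, the right side is at most $-3\chi$ for $z\leq1/J$ and for $z\geq(C_0+3)/c_0$. Between these values, $\phi\geq c\ell$. So $\ell^2\cL\chi\leq-3\chi+C_1\phi/\ell$ everywhere, for some $C_1$. Define
\[
a(t)=K+\frac{\ell}{2C_1}e^{-(s_2-t)/\ell^2},\qquad\psi=a\chi,\qquad g=C_1a/\ell^3 .
\]
Then $\dot a\leq a/\ell^2$, $g\leq\ell^{-2}$ and $\int_{s_1}^{s_2}g\leq C$. Using $\psi\geq K$, we obtain
\[
\cL\psi+|\cL\phi|\leq-\ell^{-2}\psi+g\phi\leq g(\phi-\psi).
\]
It follows that $F_\pm=\exp(\pm\int_t^{s_2}g)(\phi\pm\psi)$ satisfy $\cL F_+\leq0\leq\cL F_-$. Let $U_\pm=e^{-\theta y}F_\pm$, and let $\tau_0$ be the first time that $B$ meets $b$. Up to time $\tau_0\wedge s_2$, the process $e^{\Lambda(t)}U_+(t,B_t)$ is a bounded supermartingale and $e^{\Lambda(t)}U_-(t,B_t)$ is a bounded submartingale.

We have $U_+\geq1$ at $y=0$. At time $s_2$ we have $\psi\geq c\ell$, so $V\leq CU_+$ there. Taking $\tau=\tau_0$ in \eqref{eq:DPP} gives $V\leq CU_+$ at time $s_1$.

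Next, $U_-\leq0$ at $y=0$, and $U_-\leq C$ everywhere because $\phi\leq Cy$. At time $s_2$ we have $\phi\leq\psi$ for $y\geq R\ell$ if $R$ is a large constant, so $U_-\leq CV$ there. For any $\tau$ in \eqref{eq:DPP}, stop the submartingale at $\tau\wedge\tau_0\wedge s_2$. This gives $U_-\leq CV$ at time $s_1$.

At time $s_1$ we have $\psi\leq C$. The lemma follows, since $\phi\leq Cye^{-y/\ell}$, and $\phi\geq c_Ry$ on $[0,R\ell]$.
\end{proof}

The second lemma covers two situations. In both, $s_1=TA(x)$, $s_2=TA(x')$, $\ell_1=N^{\nu(x)}$, and $\theta$ denotes the constant $\theta(s_1)$.
\begin{enumerate}[label=(\alph*)]
\item The interval $[x,x']\subseteq[0,x_\beta]$ is a gap, so that $\theta<1$. We set $\ell_2=N^{\nu(x')}$ and $q=\ell_2^2/\sqrt N$. If $x'<1$, then $b'$ is a front at time $s_2$ produced by Lemma~\ref{lem:arc}. If $x'=1$, then $b'=0$.
\item We have $x=x_\beta<1=x'$, so that $\theta=1$. We set $\ell_2=q=1$ and $b'=0$.
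\end{enumerate}
Let $\Delta(t)=\Lambda(t)-\Lambda(s_1)-\theta^2(t-s_1)/2$. Since $A$ lies below the tangent to $\hat A$ at $x$, we have $\Delta\geq0$. In case (a), $\Delta>0$ on $(s_1,s_2)$ and $\Delta(s_2)=0$.

\begin{lemma}[Gaps and the unfrozen part]\label{lem:gap}
In both cases, the point
\[
b'-\theta(s_2-s_1)-\Delta(s_2)/\theta+L,\qquad\text{where }L\coloneqq\theta^{-1}\log(\ell_1/q),
\]
is a front of width $\ell_1$ at time $s_1$.
\end{lemma}
\begin{proof}
Let $D_t=b'-\theta(s_2-t)-(\Delta(s_2)-\Delta(t))/\theta-B_t$ and $Y=D+L$. Let $\hat P$ be the law under which $B$ has drift $\theta$. Then $D-\Delta/\theta$ is a $\hat P$-Brownian motion. Put $f_2(y)=e^{\theta y}V(s_2,b'-y)$. By Girsanov's theorem, the process in \eqref{eq:lower} is
\begin{equation}\label{eq:pgap}
\mathfrak p_r=e^{-\theta D_r}\hat E[f_2(D_{s_2})\Ind_{\mathcal E}|\cG_r]=\frac{\ell_1}{q}e^{-\theta Y_r}\hat E[f_2(D_{s_2})\Ind_{\mathcal E}|\cG_r].
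\end{equation}

Let $s_*=s_1+\alpha N$ for a small constant $\alpha>0$. By Assumption~\ref{ass:smooth}, for $u\leq\alpha N$ we have $\dot\Delta(s_1+u)\asymp u/N$ if $\ell_1=N^{1/3}$, and $\dot\Delta(s_1+u)\asymp1$ if $\ell_1=1$. In either case,
\begin{equation}\label{eq:drift}
0\leq\dot\Delta\leq C/\ell_1\text{ on }[s_1,s_1+\ell_1^2],\qquad\dot\Delta\geq c/\ell_1\text{ on }[s_1+\ell_1^2,s_*].
\end{equation}
For the same reason, in case (a),
\begin{equation}\label{eq:drift2}
\Delta(s_2-u)\geq c(u-\ell_2^2)_+/\ell_2\qquad\text{for }0\leq u\leq s_2-s_* .
\end{equation}

We have $f_2\leq C\ell_2$, and we claim that
\begin{equation}\label{eq:q}
\hat E[f_2(D_{s_2})|\cG_{s_*}]\leq Cq .
\end{equation}
In case (b), $f_2(y)=\min(e^y,1)$, so this is clear. In case (a), the conditional density of $D_{s_2}$ is at most $C/\sqrt N$. If $x'=1$, then $f_2(y)=e^{\theta y}\min(1,e^{-y})$ is integrable. If $x'<1$, then Lemma~\ref{lem:arc} gives the bound $C(1+q)$, and $q=N^{1/6}$. This proves \eqref{eq:q}. Taking $\tau=\infty$ in \eqref{eq:DPP} now shows that the profile at time $s_1$ is at most $C\ell_1$.

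For the lower bound, start from $Y_{s_1}=y\in[1,R\ell_1]$. Let $\sigma$ be the exit time of $Y$ from $(0,2R\ell_1)$, and let $\mathcal E$ be the intersection of
\[
\mathcal E_1=\{\sigma\leq s_1+\ell_1^2,\ Y_\sigma>0\},\qquad
\mathcal E_2=\{Y\geq\ell_1\text{ on }[\sigma,s_*]\},\qquad
\mathcal E_3=\{D\geq\ell_2\text{ on }[s_*,s_2]\}.
\]
By \eqref{eq:drift}, Brownian scaling and the gambler's ruin estimate with a bounded drift, we have $\hat P(\mathcal E_1)\geq cy/\ell_1$, and $\hat P(\mathcal E_1|\cG_r)\leq CY_r/\ell_1$ for $r<\sigma$. By \eqref{eq:pgap} and \eqref{eq:q}, $\mathfrak p_r$ is at most $CY_re^{-\theta Y_r}$ before $\sigma$, at most $C\ell_1e^{-\theta\ell_1}$ between $\sigma$ and $s_*$, and at most $C\ell_2e^{-\theta\ell_2}$ afterwards. So $\mathfrak p_r\leq C$ throughout.

A Brownian motion, or a standard Brownian bridge of any length, stays above the curve $u\mapsto-\ell-c(u-\ell^2)_+/\ell$ with a probability that is bounded below uniformly in $\ell$ and in the length. Indeed, this curve lies below the line $-\ell/2-c'u/\ell$ with $c'=\min(c,1/2)$, and the line is hit with probability at most $e^{-c'}$. Hence, by \eqref{eq:drift}, $\hat P(\mathcal E_2|\cG_\sigma)\geq c$ on $\mathcal E_1$. On $\mathcal E_1$ we also have $D_\sigma-\Delta(\sigma)/\theta=o(\sqrt N)$. So the conditional probability stays bounded below if we require in addition that
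\[
\sqrt N\leq D_{s_*}-\Delta(s_*)/\theta\leq K\sqrt N
\]
for a large constant $K$. Here we use Harris' inequality for the first requirement and a Gaussian tail bound for the second.

Condition on such a position at time $s_*$. In case (b), with probability at least $c$ the process $D-\Delta/\theta$ stays above $1$, and then $\mathcal E_3$ holds and $f_2(D_{s_2})=1$. In case (a), with probability at least $c\ell_2/\sqrt N$ we have $D_{s_2}\in[2\ell_2,3\ell_2]$, where $f_2\geq c\ell_2$. Given this endpoint, $\mathcal E_3$ has probability at least $c$, by \eqref{eq:drift2} and the bridge estimate applied backward from $s_2$. In both cases $\hat E[f_2(D_{s_2})\Ind_{\mathcal E}]\geq cqy/\ell_1$. Thus $\mathfrak p_{s_1}\geq cye^{-\theta y}$, and \eqref{eq:lower} completes the proof.
\end{proof}

\begin{lemma}[A frozen final arc]\label{lem:end}
Suppose that $1$ belongs to an arc and $\theta(T)<1$. Let $\ell=N^{1/3}$, $s_1=T-\ell^2$ and $L=\theta(T)^{-1}\log N$. Then $L-\int_{s_1}^T\theta$ is a front of width $\ell$ at time $s_1$.
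\end{lemma}
\begin{proof}
Let $D_t=-\int_t^T\theta-B_t$, and let $\hat P$ be the law under which $D$ is a Brownian motion. For $s_1\leq r\leq t\leq T$, the Girsanov density for the time interval $[r,t]$ satisfies
\begin{equation}\label{eq:Girsanov}
e^{\Lambda(t)-\Lambda(r)}\frac{\mathrm dP}{\mathrm d\hat P}=\exp\Big(\theta(t)D_t-\theta(r)D_r-\int_r^t\dot\theta D\Big).
\end{equation}
We have $e^{\theta(r)L}\asymp\ell^3$ on $[s_1,T]$ and $e^{\theta(T)D_T}V(T,B_T)\leq e^{-c|D_T|}$.

For $j\geq1$, let $\tau_j=\inf\{t\geq s_1:D_t\leq-j\}$. Let $\tau$ be the first of the times $\tau_j$ that satisfy $T-j^6\leq\tau_j\leq T$, and $\tau=\infty$ if there is none. Before $\tau\wedge T$ we have $D\geq-\ell^{1/3}-1$, so $-\int\dot\theta D\leq C$. By \eqref{eq:DPP} and \eqref{eq:Girsanov}, the upper bound on the profile follows if we show that, for every starting point,
\begin{equation}\label{eq:endgoal}
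\sum_{j\geq1}e^{-cj}\hat P(T-j^6\leq\tau_j\leq T)+\hat E\big[e^{-c|D_T|}\Ind_{\tau=\infty}\big]\leq C\ell^{-2}.
\end{equation}
The density of $\tau_j$ on $[T-\ell^2/2,T]$ is at most $C\ell^{-2}$. So the $j$-th probability is at most $Cj^6\ell^{-2}$, which bounds the sum. For the expectation, recall that Brownian motion killed at $0$ has transition density at most $C\min(uvt^{-3/2},v/t)$ from $u$ to $v$ in time $t$. The event $\{\min D>-1\}$ therefore contributes at most $C\ell^{-2}$. On $\{-j-1<\min D\leq-j,\ \tau=\infty\}$ we have $\tau_j<T-j^6$, and in particular $j^3<\ell$. By the Markov property at $\tau_j$, this event contributes at most
\[
Cj\,\hat E\big[(T-\tau_j)^{-3/2}\Ind_{\tau_j<T-j^6}\big]\leq Cj(\ell^{-3}+\ell^{-2}j^{-3})\leq Cj^{-2}\ell^{-2}.
\]
Summing over $j$ proves \eqref{eq:endgoal}.

For the lower bound, let $Y=D+L$ start from $y\in[1,R\ell]$, and let $\sigma$ be its exit time from $(0,2R\ell)$. Let $\mathcal E$ be the event that $\sigma\leq T-\ell^2/2$ and $Y_\sigma>0$, that $D$ then stays in $(0,3R\ell)$, and that $D_T\in[1,2]$. Given the first part, the rest has conditional probability of order $\ell^{-2}$. Hence $\hat P(\mathcal E)\geq cy\ell^{-3}$, and $\hat P(\mathcal E|\cG_r)\leq CY_r\ell^{-3}$ for $r<\sigma$. On $\mathcal E$ we have $\int|\dot\theta D|\leq C$, so \eqref{eq:Girsanov} gives $\mathfrak p_r\asymp e^{-\theta(r)D_r}\hat P(\mathcal E|\cG_r)$. This is at most $CY_re^{-\theta(r)Y_r}\leq C$ before $\sigma$, and at most $C$ afterwards. Finally $\mathfrak p_{s_1}\geq cye^{-\theta(s_1)y}$, and we conclude by \eqref{eq:lower}.
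\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $t_*=TA(x_\beta)$. We choose a first front as follows.
\begin{itemize}
\item If $x_\beta<1$, we use Lemma~\ref{lem:gap} in case (b).
\item If $x_\beta=1$ and $\theta(T)=1$, then $1$ belongs to an arc. With $\ell=N^{1/3}$, the point $\log\ell$ is a front of width $\ell$ at time $T$, because its profile is $\min(e^y,\ell)$.
\item If $\theta(T)<1$ and $1$ belongs to an arc, we use Lemma~\ref{lem:end}. Note that $\int_{T-\ell^2}^T\lambda/\theta=O(1)$.
\item If $\theta(T)<1$ and $1$ ends a gap, then $0$ is a front of width $1$ at time $T$.
\end{itemize}
We then cross the finitely many arcs and gaps of $[0,x_\beta]$ from right to left, using Lemma~\ref{lem:arc} and Lemma~\ref{lem:gap} in case (a). A gap $[x,x']$ has $L=\theta^{-1}(1/2+\nu(x)-2\nu(x'))\log N$. We arrive at a front $b$ at time $0$ with
\[
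-b=\int_0^{t_*}\theta\dd t+\Lambda(T)-\Lambda(t_*)+\frac{T-t_*}2-\int_0^{t_*}\frac\lambda\theta\dd t-\gamma_\beta\log N+O(1),
\]
where $\lambda=0$ on the images of the gaps. Substitute $t=TA(x)$. Since $A$ and $\hat A$ agree at the ends of each gap, the terms before the second integral add up to $F_\beta N$ by \eqref{eq:BK}. On the arcs, $2\dot\theta=\theta|A''|/(TA'^2)$, so the second integral equals $G_\beta N^{1/3}$.

We claim that the profile of $b$ is at most $C(1+y)$ for $y\geq0$. This is part of the definition if the width is $1$, and it is given by Lemma~\ref{lem:arc} if that lemma was used last. In the only other case, $x_\beta=0$ belongs to an arc. Then, in the notation of the proof of Lemma~\ref{lem:gap}, we stop when $Y$ hits $0$. By \eqref{eq:drift}, this bounds the profile by $1+\ell_1\hat P(Y>0\text{ on }[0,\ell_1^2])\leq C(1+y)$.

It follows that $w_0(b)\geq c$ and $w_0(b-C)<1/2$. By Proposition~\ref{prop:barrier}(i) and the monotonicity of $w_0$, we get $m=-b+O(1)$. Now \eqref{eq:mean} proves \eqref{eq:explicit}, and Theorem~\ref{thm:main} gives the statement on negative moments. Finally, Assumption~\ref{ass:smooth} implies $\hat A'(1)>0$, so \eqref{eq:maxmean} gives the statement on the maximum for $\beta=10\beta_c(1)$. It then holds for all $\beta>\beta_c(1)$, because $F_\beta$, $G_\beta$ and $\gamma_\beta$ are proportional to $\beta$ in that range.
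\end{proof}

\end{document}
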